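# Worst-Case Adaptive Submodular Cover with Small Items: The Optimal Ratio Is $d$, Not $\ln d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well worst-case adaptive submodular cover can be approximated when no single item is worth much. Items have fixed costs and hidden states, and a policy selects them one at a time until an integer-valued utility reaches a target $Q$. The objective is the largest cost over all realizations. The known ratio is $\ln Q+1$. Suppose that every item contributes at most $d$. Then the deterministic problem has ratio $\ln d+1$, and the expected-cost problem with independent two-state items has ratio $2(\ln d+1)$. We show that the worst-case problem is exponentially harder. For stochastic submodular cover, the worst-case density-greedy policy is a $d$-approximation, whatever the value of $Q$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time policy is a $(d-\epsilon)$-approximation, even for explicit set cover with two states per item. Unequal costs are responsible. With $\ell$ distinct costs, the best ratio lies between $\ell d/(\ell+d-1)$ and $\ell(\ln d+1)$.

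## 1. Introduction

In this paper, we consider covering problems in which the effect of an item is learned only after paying for it, and a policy is judged by its most expensive outcome. Sensor placement is a typical example. A sensor watches a few targets, but which ones it watches depends on conditions that are discovered at installation. We install sensors one by one until all targets are watched, and we want the largest possible bill to be small. The number $Q$ of targets may be huge, while the number $d$ that one sensor can watch is small.

Yuan and Tang (2023) proved that a density-greedy policy is a $(\ln Q+1)$-approximation for every integer-valued worst-case submodular utility. They noted that this is tight, because deterministic submodular cover is a special case. The deterministic theorem says more, however. Its ratio is $H(d)=1+\frac12+\dots+\frac1d$, which does not depend on $Q$ (Chvátal 1979, Wolsey 1982). What does this bound become under the worst-case objective?

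We answer this question exactly for stochastic submodular cover, one of the two main applications of Yuan and Tang. Their policy is a $d$-approximation (Theorem 2). Our main result is that no efficient policy does better (Theorem 3). For set cover with independent two-state items, the picture is as follows.

| Objective | Polynomial-time ratio | Source |
|---|---|---|
| Cost when states are known | $H(d)$ | Chvátal (1979) |
| Expected cost | $2(\ln d+1)$ | Deshpande et al. (2014) |
| Worst-case cost, equal item costs | $H(d)$ | Theorem 1 |
| Worst-case cost | $d$, and no better unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ | Theorems 2 and 3 |

The factor $d$ comes from items that pose a dilemma to the adversary. One state of such an item covers $d$ ordinary elements. The other covers a single element that would be very expensive to cover later. A policy that knows which elements will become expensive profits from either answer. We construct instances in which an efficient policy cannot find this out until it is too late.

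**Additional related works.** Guillory and Bilmes (2010) and Golovin and Krause (2011) gave earlier worst-case guarantees, both of which grow with $Q$. Worst-case submodularity is due to Tang (2022). For the expected cost with independent items, greedy has ratio $\ln Q+1$ (Hellerstein et al. 2021), and ratio $k(\ln d+1)$ when there are $k$ states (Deshpande et al. 2014). The latter is the closest result to ours. Parthasarathy (2018) asked whether greedy attains $H(d)$ for the expected cost; we do not address that question. Deterministic set cover is NP-hard to approximate within $\ln d-O(\ln\ln d)$ (Trevisan 2001). To our knowledge, this was the strongest lower bound in terms of $d$ for our problem, and no upper bound in terms of $d$ alone had been stated.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and otherwise follow the notation of Yuan and Tang (2023).

### 2.1. Items and States

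Let $E$ be a finite set of items and $O$ a finite set of states. Item $e$ costs $c(e)>0$, and $c(S)=\sum_{e\in S}c(e)$. A *realization* is a map $\phi:E\to O$, and $U^+$ is the set of possible realizations. A *partial realization* $\psi$ is the restriction of some $\phi\in U^+$ to a set $\mathrm{dom}(\psi)$. We regard it as a set of item–state pairs. Let $O(e,\psi)=\{\phi(e):\phi\in U^+,\ \psi\subseteq\phi\}$. The states are *independent* if $U^+$ is a product set.

### 2.2. Policy and Worst-Case Submodularity

A policy $\pi$ chooses an unselected item on the basis of the states seen so far. Under $\phi$ it selects the set $E(\pi,\phi)$. A utility $f$ assigns a nonnegative integer to each partial realization, with $f(\emptyset)=0$. Minimal dependency is thus built into our notation.

The *gain* of $(e,o)$ at $\psi$ is $f(\psi\cup\{(e,o)\})-f(\psi)$. Its minimum over $o\in O(e,\psi)$ is denoted by $\Delta_{wc}(e\mid\psi)$, and a state attaining the minimum is *least favorable*.

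**Definition 1.** The utility $f$ is *worst-case monotone* if all gains are nonnegative. It is *worst-case submodular* if $\Delta_{wc}(e\mid\psi)\ge\Delta_{wc}(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

**Definition 2.** An instance of *stochastic submodular cover* has independent states and nonnegative gains, and the gain of each fixed pair $(e,o)$ does not increase as $\psi$ grows. *Stochastic set cover* is the special case in which each state of each item is a subset of a universe $X$, and $f$ counts the covered elements.

These utilities are worst-case submodular, because $\Delta_{wc}(e\mid\cdot)$ is then the minimum of a fixed family of nonincreasing functions.

## 3. Problem Formulation

Throughout, $f$ is worst-case monotone and worst-case submodular, and $f(\phi)=Q$ for all $\phi\in U^+$. A policy must reach utility $Q$ under every realization. Its worst-case cost is
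$$c_{wc}(\pi)=\max_{\phi\in U^+}c(E(\pi,\phi)).$$
Let $\pi^*$ be an optimal policy and $c^*=c_{wc}(\pi^*)$. A policy is an $\alpha$-approximation if $c_{wc}(\pi)\le\alpha c^*$.

A set cover instance is given as an explicit list of items with their costs and sets. A *polynomial-time policy* computes its next item from this list and its observations in polynomial time. A randomized policy is a distribution over deterministic policies $\pi_\omega$, indexed by a random string $\omega$, and its worst-case cost is $\mathbb E_\omega[c_{wc}(\pi_\omega)]$.

## 4. Algorithm Design and Analysis

Our upper bounds are attained by the policy $\pi^g$ of Yuan and Tang (2023).

> **Algorithm 1** (worst-case density-greedy policy $\pi^g$)
> 1. Set $t=0$ and $\psi_0=\emptyset$.
> 2. While $f(\psi_t)<Q$: select an item $e_{t+1}\notin\mathrm{dom}(\psi_t)$ that maximizes $\Delta_{wc}(e\mid\psi_t)/c(e)$, add it with its observed state to obtain $\psi_{t+1}$, and increase $t$.

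The maximum in step 2 is positive. Otherwise, adding all remaining items in least favorable states would give a realization of utility below $Q$.

As in the deterministic analyses, we work with prices. Fix a realization $\phi$, and suppose that $\pi^g$ stops after $T$ steps. The *price* of step $t$ is
$$p_t=c(e_t)/\Delta_{wc}(e_t\mid\psi_{t-1}).$$
Worst-case submodularity and the greedy rule give $p_{t+1}\ge c(e_{t+1})/\Delta_{wc}(e_{t+1}\mid\psi_{t-1})\ge p_t$. For $\lambda>0$, let $\psi^\lambda$ be the observation after all steps of price at most $\lambda$, and let $r(\lambda)=Q-f(\psi^\lambda)$. Both theorems of this section rest on the following lemma.

**Lemma 1.**
(i) $c(E(\pi^g,\phi))\le\int_0^\infty r(\lambda)\,d\lambda$.
(ii) $\Delta_{wc}(e\mid\psi^\lambda)<c(e)/\lambda$ for all $e\notin\mathrm{dom}(\psi^\lambda)$.

*Proof:* Let $g_t=f(\psi_t)-f(\psi_{t-1})$. Then $c(e_t)\le p_tg_t$ and $r(\lambda)=\sum_{t:p_t>\lambda}g_t$. The integral equals $\sum_tp_tg_t$, which proves (i).

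If $\psi^\lambda=\psi_T$, the left side of (ii) is zero. Otherwise $\psi^\lambda=\psi_t$ with $p_{t+1}>\lambda$, and the greedy rule gives $\Delta_{wc}(e\mid\psi_t)/c(e)\le1/p_{t+1}<1/\lambda$. $\Box$

We first show that a logarithmic bound survives when the costs are few or close together.

**Theorem 1.** *Suppose that $\Delta_{wc}(e\mid\emptyset)\le d$ for all $e$, and that the costs take $\ell$ distinct values in $[c_{\min},c_{\max}]$. Then*
$$c_{wc}(\pi^g)\le\min\{\ell H(d),\ 1+\ln(d\,c_{\max}/c_{\min})\}\,c^*.$$

*Proof:* Fix $\phi$ and $\lambda$. We use the adversary of Yuan and Tang. Run $\pi^*$, answering the items of $\mathrm{dom}(\psi^\lambda)$ according to $\psi^\lambda$. Answer every other item with a state that is least favorable given $\psi^\lambda$ and the earlier answers.

The selected set $S$ costs at most $c^*$, and the answers together with $\psi^\lambda$ have utility $Q$. By worst-case submodularity, Lemma 1(ii) and integrality,
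$$r(\lambda)\le\sum_{e\in S\setminus\mathrm{dom}(\psi^\lambda)}\Delta_{wc}(e\mid\psi^\lambda)\le c^*\max_a w_a(\lambda),\qquad w_a(\lambda)=\frac{\min\{d,\lfloor a/\lambda\rfloor\}}{a},$$
where $a$ ranges over the distinct costs.

We have $\int_0^\infty w_a=\frac1a\sum_{i=1}^d\frac ai=H(d)$, so $\max_aw_a$ has integral at most $\ell H(d)$. Also, $\max_aw_a(\lambda)$ is at most $\min\{d/c_{\min},1/\lambda\}$ and vanishes for $\lambda>c_{\max}$. Its integral is therefore at most $1+\ln(d\,c_{\max}/c_{\min})$. Lemma 1(i) completes the proof. $\Box$

This proof uses a different realization for each price. To remove the dependence on the costs, we need one realization that serves all prices.

**Theorem 2.** *For stochastic submodular cover with all gains at most $d$, we have $c_{wc}(\pi^g)\le d\,c^*$. In particular, $\pi^g$ is optimal when $d=1$.*

*Proof:* Fix $\phi$. By integrality, $p_t\le c(e_t)$ for all $t$. Hence $\pi^g$ selects $e$ if and only if $e\in\mathrm{dom}(\psi^{c(e)})$.

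Define $\phi^*$ as follows. If $\pi^g$ selects $e$, let $\phi^*(e)=\phi(e)$. Otherwise Lemma 1(ii) gives $\Delta_{wc}(e\mid\psi^{c(e)})<1$, and we let $\phi^*(e)$ be a state with zero gain at $\psi^{c(e)}$. By independence, $\phi^*\in U^+$. Moreover, $\psi^\lambda\subseteq\phi^*$ for all $\lambda$.

Let $S=E(\pi^*,\phi^*)$. The items of $S$ reach utility $Q$ under $\phi^*$, and gains do not increase. Therefore
$$r(\lambda)\le\sum_{e\in S\setminus\mathrm{dom}(\psi^\lambda)}\Big(f(\psi^\lambda\cup\{(e,\phi^*(e))\})-f(\psi^\lambda)\Big).$$
Consider a term with $c(e)\le\lambda$. Then $\psi^{c(e)}\subseteq\psi^\lambda$, so $\pi^g$ never selects $e$. The gain of $(e,\phi^*(e))$ is zero at $\psi^{c(e)}$, and hence also at $\psi^\lambda$. Every other term is at most $d$. Thus
$$r(\lambda)\le d\,|\{e\in S:c(e)>\lambda\}|.$$
Integrating and applying Lemma 1(i) gives $c(E(\pi^g,\phi))\le d\,c(S)\le d\,c^*$. $\Box$

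**Tightness of the analysis.** The following example also motivates Section 5. Take an integer $K\ge2$ and disjoint sets $X_1,\dots,X_\ell$ with $|X_j|=dK^{\ell-j}$. Split each into blocks of size $d$, and put $W=dK^\ell$. There are two kinds of items.

- Each $u\in X_j$ has a *sure item* of cost $K^j$, whose only state is $\{u\}$.
- Each block $B\subseteq X_j$ and each $u\in X_{j+1}\cup\dots\cup X_\ell$ have a *fork item* of cost $K^j$, with states $\{u\}$ and $B$.

If ties favor sure items, $\pi^g$ covers $X_1,\dots,X_\ell$ in turn with sure items and pays $\ell W$.

A better policy treats $j=1,2,\dots$ in turn. It selects forks of cost $K^j$ as long as one of them has an uncovered element in both states. This costs at most $(\frac1d+\frac1{K-1})W$, and there are no forks for $j=\ell$. Afterwards, either $X_j$ is covered or all later sets are. In the second case the policy finishes with sure items, for at most $W$. As $K\to\infty$, the resulting lower bound on the ratio of $\pi^g$ tends to $\ell d/(\ell+d-1)$. This in turn tends to $d$ as $\ell\to\infty$.

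### 4.1. Worst-case submodularity is not sufficient

Theorem 2 does not extend to all worst-case submodular utilities, even with independent states and $d=2$.

For each $u\in[Q]$, create one *switch* of cost $1/Q$ with states *mark* and *arm*. Create also $Q$ *ordinary items* of cost $1/u$ with states *mark* and *bonus*. Call $u$ marked if one of its items has been observed in state mark, and armed if its switch has been observed in state arm. Define
$$f(\psi)=\min\{Q,\ \#\text{marked}+\#(\text{marked and armed})+\#\text{bonus states}\}.$$
Every full realization has utility $Q$, and all gains lie in $\{0,1,2\}$. A switch always has $\Delta_{wc}=0$. An ordinary item of $u$ has $\Delta_{wc}=1$ while $u$ is unmarked and $f<Q$, and $\Delta_{wc}=0$ afterwards. So $f$ is worst-case submodular. When all states are mark, $\pi^g$ pays $H(Q)$.

Now select all switches, at cost 1. If $D$ indices remain unmarked, they are all armed and $f=Q-D$. Repeatedly select an ordinary item of the largest unmarked index. At most $D$ selections are needed. Each new mark adds 2 before truncation, so while $f<Q$, more than $D/2$ indices are unmarked. Each selection therefore costs less than $2/D$. Hence $c^*\le3$, and the ratio of $\pi^g$ is at least $H(Q)/3$.

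## 5. Hardness of Approximation

In this section, we show that no efficient policy improves on Theorem 2. In the tight example above, the costs reveal which elements a fork should aim at. We hide this information using a consequence of the 2-to-2 Games Theorem.

Given $0<\delta<1/5$, call a graph on $[\nu]$ a *yes-graph* if it has four independent sets that together contain at least $(1-\delta)\nu$ vertices. Call it a *no-graph* if all its independent sets have at most $\delta\nu$ vertices.

**Fact 1** (Khot, Minzer and Safra 2023, through the reduction of Dinur, Mossel and Regev 2009). *For every fixed $\delta$, it is NP-hard to distinguish yes-graphs from no-graphs.*

A recent preprint (OpenAI 2026) strengthens the yes case to 3-colorability, but we do not need this.

We also use two technical lemmas, proved in the appendix. The first is an instance of the minimax argument of Lipton and Young (1994).

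**Lemma 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\delta$, a constant $0<\xi<1$ and a polynomial $s$. For some $\nu$, there are distributions $\mathcal D_{\rm yes}$ on yes-graphs and $\mathcal D_{\rm no}$ on no-graphs such that, for every circuit of size at most $s(\nu)$, the two acceptance probabilities differ by at most $\xi$.*

The second gives a graph in which every dense set of vertices contains a nearly maximum independent set that is easy to find.

**Lemma 3.** *Let $\epsilon,\rho\in(0,1)$, and let $L\ge2/(\epsilon\rho)$ and $b\ge1$ be integers. There is a graph $\Gamma$ on $N=L^Lb$ vertices with the following properties.*

*(i) Every independent set has at most $b$ vertices.*

*(ii) Every set $R$ of at least $\rho N$ vertices contains an independent set of size at least $(1-\epsilon)b$. For fixed $L$, a circuit of size polynomial in $N$ computes such a set from $R$.*

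### 5.1. The instance

Fix integers $d,\ell\ge2$ and a number $0<\epsilon\le1/3$ such that $1/\epsilon$ is an integer. Let $c_1=1$. For $j=1,\dots,\ell-1$, define the following in order.

- Let $\gamma_j=\epsilon/(2c_j)$, and let $h_j$ be a positive integer with $(1-\gamma_j)^{h_j}\le\epsilon/\ell$.
- Let $m_j=h_jc_j/\epsilon$ and $\rho_j=\gamma_j/(8m_j)$.
- Let $L_j=\lceil2/(\epsilon\rho_j)\rceil$ and $c_{j+1}=L_j^{L_j}$.

Put $\delta=\epsilon/c_\ell$ and $M=\epsilon^{-1}\prod_{j<\ell}m_jc_{j+1}$. All these numbers are constants, independent of $\nu$. Since $c_{j+1}\ge2/\gamma_j$, we have $c_1<\dots<c_\ell$ and $\delta\le\gamma_j/2$.

The universe is $X=[M]\times[\nu]$, so $Q=M\nu$. We call $v$ the *vertex* of the element $(z,v)$. Let $Q_j=Q/c_j$. Both $Q_j$ and $\epsilon Q_j$ are positive integers.

Each level $j<\ell$ has the following data.

- A partition of $X$ into $m_j$ equal *parts* $X_{j,i}=\{(z,v):z\equiv i\pmod{m_j}\}$, for $i\in[m_j]$.
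- A set $I_j\subseteq[m_j]$ of size $h_j$.
- Graphs $G_{j,1},\dots,G_{j,m_j}$ on $[\nu]$, where $G_{j,i}$ is a yes-graph if $i\in I_j$ and a no-graph otherwise.
- A graph $\Gamma_j$ on $X$, given by Lemma 3 with parameters $\epsilon$, $\rho_j$, $L_j$ and $b=Q_{j+1}$.

Level $j<\ell$ has three kinds of items, all of cost $c_j$.

- **Fork items** have states $\{u\}$ and $B$. There is one for each $u\in X$ and each nonempty set $B$ of at most $d$ elements that is disjoint from the level-$j$ part containing $u$.
- **Edge items** have states $\{u\}$ and $\{u'\}$. There is one for each pair $u,u'$ in a common part $X_{j,i}$ whose vertices are adjacent in $G_{j,i}$.
- **Sieve items** have states $\{u\}$ and $\{u'\}$. There is one for each edge $uu'$ of $\Gamma_j$.

Level $\ell$ has a **sure item** for each $u\in X$, with cost $c_\ell$ and the single state $\{u\}$.

States are independent, and every full realization covers $X$. The first listed state of every item is a singleton. The list of items is computed from the graphs in time polynomial in $\nu$, without using the sets $I_j$.

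**Lemma 4.** $c^*\le\big((\ell-1)(1/d+2\epsilon)+1+\epsilon\big)Q$.

*Proof:* We describe a policy that knows the sets $I_j$. It selects an item only when each of its states contains an uncovered element, so it never selects an item twice. It runs in stages, and stage $j$ begins with at most $Q_j$ uncovered elements. This holds for $j=1$.

Consider a stage $j<\ell$. Call an element *critical* if it lies in $X_{j,i}$ for some $i\in I_j$. There are $h_jQ/m_j=\epsilon Q_j$ critical elements.

While both critical and noncritical elements are uncovered, select a level-$j$ fork as follows. Let $u$ be an uncovered critical element. Let $B$ consist of $d$ uncovered noncritical elements, or all of them if fewer remain. When this loop ends, there are two cases.

**Case 1: Some critical element is uncovered.** Then all uncovered elements are critical. Select level-$j$ sieve items with both elements uncovered, until there are none. The uncovered set is now independent in $\Gamma_j$, so it has at most $Q_{j+1}$ elements. Go to stage $j+1$.

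**Case 2: All critical elements are covered.** Select level-$j$ edge items with both elements uncovered, until there are none. Each covers a new element, so they cost at most $c_jQ_j=Q$. In every part that still has uncovered elements, their vertices now form an independent set of a no-graph. Hence at most $\delta Q$ elements remain. Cover them with sure items, at cost at most $c_\ell\delta Q=\epsilon Q$, and stop.

If stage $\ell$ is reached, finish with sure items at cost at most $c_\ell Q_\ell=Q$.

In stage $j<\ell$, at most $\lceil Q_j/d\rceil$ forks take their state $B$. Every other selected fork, and every selected sieve item, covers a new critical element. The forks and sieve items of the stage therefore cost at most
$$c_j(Q_j/d+1+\epsilon Q_j)\le(1/d+2\epsilon)Q.$$
Edge items and sure items are used only in the last stage executed, where they cost at most $(1+\epsilon)Q$. $\Box$

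### 5.2. The adversary

Call $P\subseteq X$ *$j$-safe* if every item of level at most $j$ has a state disjoint from $P$. Subsets of $j$-safe sets are $j$-safe, and $X$ is $0$-safe. For each yes-graph, fix four independent sets as in the definition, and call them its *color classes*.

The adversary maintains a set $P$ of uncovered elements, initially $X$. It works in phases $j=1,\dots,\ell$. Phase $j$ starts with
$$P\text{ being }(j-1)\text{-safe}\quad\text{and}\quad|P|\ge(1-\epsilon)Q_j.\tag{1}$$
During the phase, the adversary answers as follows.

- An item of level below $j$ receives its first state that is disjoint from $P$.
- An item of level at least $j$ receives its first state $\{u\}$, and $u$ is removed from $P$ if present.

The phase ends when $|P|=\epsilon Q_j$. This must happen, because the policy has to cover $X$, and $P$ loses at most one element per step.

At the end of a phase $j<\ell$, we have $|P|=2\gamma_jQ$. Call $i\in[m_j]$ *heavy* if $|P\cap X_{j,i}|\ge\gamma_jQ/m_j$. The other parts hold at most $\gamma_jQ$ elements of $P$ in total, and each part has $Q/m_j$ elements. Hence
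$$\text{at least }\gamma_jm_j\text{ indices are heavy.}\tag{2}$$

If no index in $I_j$ is heavy, the adversary *fails at level $j$*. Otherwise it takes the first heavy $i\in I_j$ and shrinks $P$ in two steps.

1. At most $\delta Q/m_j\le\gamma_jQ/(2m_j)$ elements of $X_{j,i}$ have their vertex outside the color classes of $G_{j,i}$. So some class contains the vertices of at least $\gamma_jQ/(8m_j)=\rho_jQ$ elements of $P\cap X_{j,i}$. Take the first such class, and let $R$ be this set of elements.
2. Using Lemma 3(ii), replace $P$ by a subset of $R$ that is independent in $\Gamma_j$ and has at least $(1-\epsilon)Q_{j+1}$ elements.

**Lemma 5.** *If the adversary never fails against a deterministic policy $\pi$, then $c_{wc}(\pi)\ge\ell(1-2\epsilon)Q$.*

*Proof:* We first check that (1) is preserved. The new set $P$ has the required size, and it is $(j-1)$-safe because it is a subset of the old one. Consider the items of level $j$.

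- For a fork with $u\notin P$, the state $\{u\}$ misses $P$. For a fork with $u\in P$, the state $B$ misses $X_{j,i}\supseteq P$.
- No edge item has both elements in $P$, since $P\subseteq X_{j,i}$ and its vertices lie in one color class of $G_{j,i}$.
- No sieve item has both elements in $P$, since $P$ is independent in $\Gamma_j$.

So $P$ is $j$-safe, as required.

During phase $j$, the set $P$ loses at least $(1-2\epsilon)Q_j$ elements. Each loss is caused by a separate item of cost at least $c_j$. Every phase thus costs at least $(1-2\epsilon)Q$. Finally, the states are independent, so the answers of the adversary extend to a realization in $U^+$. $\Box$

We can now prove the main theorem. The adversary consults $I_j$ only after the policy has paid for phase $j$. Until then, the policy can learn about $I_j$ only from the graphs. We use a standard hybrid argument in which the witnesses for earlier levels are supplied as advice. A similar use of advice appears in Krajíček et al. (1991).

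**Theorem 3.** *Fix integers $d,\ell\ge2$ and a number $\alpha<\ell d/(\ell+d-1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time policy, deterministic or randomized, is an $\alpha$-approximation for stochastic set cover with at most two states per item, at most $d$ elements per state and at most $\ell$ distinct costs.*

*Proof:* Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\pi$ be a polynomial-time policy with random string $\omega$. Choose $\epsilon$ so small that
$$\frac{(1-2\epsilon)^2\,\ell}{(\ell-1)(1/d+2\epsilon)+1+\epsilon}>\alpha.\tag{3}$$

For $j<\ell$, let $F_j$ be the event that the adversary reaches the end of phase $j$ and fails there. The interaction up to the end of phase $j$ uses index sets and color classes only from levels below $j$. Therefore $F_j$ is well defined for arbitrary graphs $G_{j,1},\dots,G_{j,m_j}$.

The event $F_j$ is decided by a circuit that builds the instance and simulates the interaction. Its inputs are $\omega$, all the graphs, the sets $I_1,\dots,I_j$, and the color classes from levels below $j$. By Lemma 3(ii), its size is at most $s(\nu)$, for a polynomial $s$ that depends only on $\pi$, $d$, $\ell$ and $\epsilon$. Apply Lemma 2 with this $s$ and with $\xi=\epsilon/(\ell\max_jh_j)$.

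Now draw a random instance. Choose the sets $I_j$ independently and uniformly among the $h_j$-subsets of $[m_j]$. Given these sets, draw the graphs independently, taking $G_{j,i}$ from $\mathcal D_{\rm yes}$ if $i\in I_j$ and from $\mathcal D_{\rm no}$ otherwise.

Fix $j$, and replace the $h_j$ yes-graphs of level $j$, one at a time, by fresh samples from $\mathcal D_{\rm no}$. Each replacement changes $\Pr[F_j]$ by at most $\xi$. To see this, condition on all random choices except the graph being replaced. This fixes every other input of the circuit, and what remains is a circuit of size at most $s(\nu)$ applied to that graph.

After all replacements, the interaction up to the end of phase $j$ is independent of $I_j$. By (2), the set $I_j$ then misses all heavy indices with probability at most $(1-\gamma_j)^{h_j}$. In the original experiment, therefore,
$$\Pr[F_j]\le(1-\gamma_j)^{h_j}+h_j\xi\le2\epsilon/\ell.$$

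So with probability at least $1-2\epsilon$, the adversary never fails. By Lemma 5, the average of $c_{wc}(\pi_\omega)$ over the instance and $\omega$ is at least $(1-2\epsilon)^2\ell Q$. Hence some instance satisfies $\mathbb E_\omega[c_{wc}(\pi_\omega)]\ge(1-2\epsilon)^2\ell Q$. By Lemma 4 and (3), this exceeds $\alpha c^*$. $\Box$

Taking $\ell$ large and combining with Theorem 2 answers our question.

**Corollary 1.** *Fix $d\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best worst-case ratio of a polynomial-time policy for stochastic set cover with sets of size at most $d$ is exactly $d$. It is attained by $\pi^g$, and it remains the best ratio when every item has at most two states.*

For $d=2$, the deterministic problem is weighted edge cover, which is solvable in polynomial time, while the worst-case problem has threshold 2. Note also that every item in our construction has $\Delta_{wc}(e\mid\emptyset)=1$. With equal costs, $\pi^g$ is optimal on such instances by Theorem 1. With arbitrary costs and no bound on the set sizes, Theorem 3 rules out every constant ratio for them.

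Theorem 3 allows the worst realization to depend on the random string of the policy. We do not know whether an efficient randomized policy can beat $d\,c^*$ under the weaker objective $\max_\phi\mathbb E_\omega[c(E(\pi_\omega,\phi))]$.

## 6. Appendix

**Proof of Lemma 2.** Suppose that no $\nu$ admits such a pair of distributions. Fix $\nu$, and let $\mu$ be any distribution on yes-graphs and no-graphs. Let $a$ be the probability of a yes-graph. We claim that some circuit of size $s(\nu)+O(1)$ classifies a sample from $\mu$ correctly with probability at least $1/2+\xi/4$.

If $|a-1/2|\ge\xi/4$, a constant circuit does so. Otherwise, apply the supposition to the two conditional distributions of $\mu$. After negating the output if necessary, we obtain a circuit whose acceptance probabilities satisfy $p_{\rm yes}-p_{\rm no}>\xi$. Its success probability is
$$ap_{\rm yes}+(1-a)(1-p_{\rm no})=\frac12+\frac{p_{\rm yes}-p_{\rm no}}2+\Big(a-\frac12\Big)(p_{\rm yes}+p_{\rm no}-1)\ge\frac12+\frac\xi4.$$

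By the minimax theorem, some distribution over such circuits is correct on every yes-graph and every no-graph with probability at least $1/2+\xi/4$. By Hoeffding's inequality, the majority of $O(\nu^2/\xi^2)$ independent samples errs on a given graph with probability below $2^{-\nu^2}$. Some choice of the samples is thus correct on all of these graphs. This gives polynomial-size circuits for the problem in Fact 1, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\Box$

**Proof of Lemma 3.** The vertices are the pairs $(x,a)$ with $x\in[L]^L$ and $a\in[b]$. A *line in direction $i$* is a set of $L$ points of $[L]^L$ that agree outside coordinate $i$. There are $L\cdot L^{L-1}=L^L$ lines. For every point $x$ and direction $i$, choose a permutation $\tau_{x,i}$ of $[b]$. On the line through $x$ in direction $i$, the vertex $(x,a)$ has the *label* $\tau_{x,i}(a)$.

Join $(x,a)$ and $(x',a')$ in the following two cases:

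- $x$ and $x'$ differ in at least two coordinates;
- $x$ and $x'$ differ in exactly one coordinate $i$, and $\tau_{x,i}(a)=\tau_{x',i}(a')$.

Points that pairwise differ in at most one coordinate lie on a common line. Distinct vertices with the same point have distinct labels. Hence a set is independent exactly when it lies on some line and has distinct labels there. This proves (i).

For (ii), it suffices that for every $R$ with $|R|\ge\rho N$, there is a line on which the vertices of $R$ carry more than $(1-\epsilon)b$ distinct labels. A circuit containing the permutations can then scan the lines and keep one vertex per label.

We use the usual union bound for random dispersers. Choose the permutations independently and uniformly. If the property fails, there are a set $R$ with $|R|\ge\rho N$ and, for each line, a set of at most $(1-\epsilon)b$ labels that contains all labels of $R$ on that line. There are at most $2^N\cdot2^{bL^L}=4^N$ choices of these sets.

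Fix one choice, and let $R_x=\{a:(x,a)\in R\}$. The permutation $\tau_{x,i}$ maps $R_x$ into the prescribed label set with probability at most $(1-\epsilon)^{|R_x|}$. All permutations do so with probability at most
$$(1-\epsilon)^{L|R|}\le e^{-\epsilon\rho LN}\le e^{-2N}.$$
Since $4^Ne^{-2N}<1$, suitable permutations exist. $\Box$

## References

Chvátal V (1979) A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3):233–235.

Deshpande A, Hellerstein L, Kletenik D (2014) Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 1453–1466. Full version: arXiv:1303.0726.

Dinur I, Mossel E, Regev O (2009) Conditional hardness for approximate coloring. *SIAM Journal on Computing* 39(3):843–873.

Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42:427–486.

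Guillory A, Bilmes J (2010) Interactive submodular set cover. *ICML*.

Hellerstein L, Kletenik D, Parthasarathy S (2021) A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research* 71:347–370.

Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198(1):1–92.

Krajíček J, Pudlák P, Takeuti G (1991) Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic* 52:143–153.

Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 734–740.

OpenAI (2026) Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math.

Parthasarathy S (2018) Adaptive greedy algorithms for stochastic set cover problems. arXiv:1803.07639.

Tang S (2022) Robust adaptive submodular maximization. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.1239.

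Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. *STOC*, 453–461.

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4):385–393.

Yuan J, Tang S (2023) Worst-case adaptive submodular cover. *AAMAS*. arXiv:2210.13694.
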